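# Tiered Preferred Deals under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A preferred deal gives an advertiser a first look at ad impressions, at a fixed price, in return for a minimum purchase. When valuations are arbitrarily correlated, one deal per buyer may earn only an $O(1/n)$ fraction of the welfare of $n$ buyers. We show that this barrier disappears when a contract may give its buyer several positions, or *tiers*, in the publisher's priority list. For $m$ divisible impressions, with arbitrary correlation, budgets and general convex constraints, there are contracts with $O(\varepsilon^{-1}\log(m/\varepsilon))$ tiers per buyer that earn a $1-1/e-\varepsilon$ fraction of the constraint-aware welfare in some equilibrium. The constant is optimal, for lists of any length and for any payments that depend on a buyer's own volumes. A constant fraction requires $\Omega(\log m)$ tiers, and preferred deals that can be declined one by one may earn only $O(1/\log\log m)$. These impossibility results assume that buyers know the list and do not randomize over signing. Our optimal contracts come from a fixed point. We also give minimum-spend contracts, computed from one convex program, that earn a $1/4-\varepsilon$ fraction in every equilibrium.

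## 1 Introduction

Publishers sell display advertising through reservation contracts, open auctions, and *preferred deals*. A preferred deal places an advertiser in a priority list. When an impression gets to her position, she may buy it at a fixed price or let it pass, and over the campaign she must buy a minimum quantity. The minimum lets the publisher charge her average value rather than her marginal value, so deals can earn much more than auctions [Mirrokni and Nazerzadeh, 2017].

Deng, Lahaie and Mirrokni [2019] study deals for buyers with budgets and convex constraints. Their benchmark is the *constraint-aware social welfare* ($\mathsf{CAW}$), an upper bound on the revenue of any voluntary sale. They give a $1/2$-approximation for independent valuations and state a $1/3$-approximation for an additive common component. For general correlation they show that deals may earn only an $O(1/n)$ fraction of the benchmark. They ask for tight ratios, and for an understanding of how deals combine with reservations and auctions.

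General correlation is the natural case, since all advertisers react to the same user. In this paper, we determine what priority lists can earn there. We make one change to the contract: a buyer may hold several tiers of the list, each with its own price and minimum purchase. She still receives a single take-it-or-leave-it offer, and her payment still depends only on what she buys. With $m$ divisible impressions, our results are as follows.

- **A constant in every environment (Theorem 1).** For any correlation, budgets and convex constraints, there are tiered deals with $O(\varepsilon^{-1}\log(m/\varepsilon))$ tiers per buyer and an equilibrium with revenue at least $(1-1/e-\varepsilon)\,\mathsf{CAW}$. The proof uses a fixed point and does not give a polynomial-time algorithm.
- **An efficient version (Theorem 2).** If the commitment is a minimum spend, one convex program yields deals that earn $(1/4-\varepsilon)\,\mathsf{CAW}$ in *every* equilibrium. An equilibrium exists when buyers may randomize over signing.
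- **The constant $1-1/e$ is optimal (Theorem 3).** No priority list has a better guarantee, even without constraints and in its best equilibrium. This covers arbitrary nonlinear contracts on volumes, and combinations of deals with reservations and a discrete first-price auction.
- **Both features of the contract are needed (Theorems 4 and 5).** A constant fraction requires $\Omega(\log m)$ tiers per buyer. If each tier is a separate preferred deal that may be declined, the fraction can be $O(1/\log\log m)$, however many deals are offered.

The last three theorems assume that buyers know the list and make deterministic signing decisions.

The starting observation is that a list with many tiers behaves like a descending auction, in which commitments take the place of bids. The main difficulty is in Theorem 3. The publisher controls each buyer's positions and incentives separately, and commitments can even act as subsidies. We construct one instance that defeats all of these choices at once.

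**Related Work** With independent values and no constraints, one deal per buyer is the order-selection prophet problem, whose tight ratio is now known to be about $0.745$ [Peng and Tang, 2026]. Sequential posted prices, like single deals, have no constant guarantee under correlation [Adamczyk *et al.*, 2015].

First-price auctions retain $1-1/e$ of the welfare with correlated values [Syrgkanis and Tardos, 2013]. The integration step in Theorem 1 is their argument, in the covering form of Hartline *et al.* [2014]. Syrgkanis [2014] shows that the bound is tight, and Jin and Lu [2023] show that it is tight for the best equilibrium. These examples concern one fixed auction. Theorem 3 borrows the value distribution of Syrgkanis's example, but applies to all lists and contracts.

Under budgets, the benchmark is liquid welfare [Dobzinski and Paes Leme, 2014]. The worst-equilibrium guarantee of first-price auctions then drops to about $0.457$ [Kroll *et al.*, 2026; see also Deng *et al.*, 2022]. We recover $1-1/e$, as revenue, by designing the contracts and choosing the equilibrium. Daskalakis *et al.* [2020] extract surplus from first-price auctions through entry fees, for independent values. Our hard instances use many value scales, as does that of Deng *et al.* [2019]. The counting in Theorem 5 is inspired by logarithmic gaps for unique coverage [Demaine *et al.*, 2008].

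## 2 Preliminaries

A publisher sells $m$ divisible impressions to $n$ buyers. On impression $k$, buyer $i$ observes only her own *type* $t_i(k)$, which determines her value $v_i(t_i(k))\ge0$. The collection of type profiles is common knowledge and is otherwise arbitrary. Types play the role of the classes of identical impressions in Deng *et al.* [2019].

An allocation $x\ge0$ with $\sum_i x_i(k)\le1$ gives buyer $i$ the *bundle* $z_i(t)=\sum_{k:t_i(k)=t}x_i(k)$. Its value is $V_i(z_i)=\sum_t v_i(t)z_i(t)$. She has a budget $B_i\in(0,\infty]$ and a closed convex set $\mathcal P_i$ of acceptable bundles, with $0\in\mathcal P_i$. Her utility is value minus payment, or $-\infty$ if her bundle is outside $\mathcal P_i$ or her payment exceeds $B_i$.

**Definition 1** (Constraint-aware Social Welfare [Deng *et al.*, 2019]). *$\mathsf{CAW}$ is the maximum of $\sum_iV_i(z_i)$ over allocations with $z_i\in\mathcal P_i$ and $V_i(z_i)\le B_i$ for all $i$.*

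We write $W=\mathsf{CAW}$ and assume $W>0$. Fix an optimal allocation $x^*$, with bundles $z_i^*$ and values $w_i^*$. Any acceptable bundle can be scaled down until its value is at most $B_i$. Hence no outcome with nonnegative utilities has revenue above $W$.

**Definition 2** (Priority List). *A priority list is a finite sequence of tiers, each owned by one buyer. An impression is offered to the tiers in order until an owner takes it.*

An offer reveals only that the impression is still unsold. A strategy $\sigma_i$ therefore specifies, for each type $t$, the probability $\sigma_i(t,\ell)$ of choosing to buy at her tier $\ell$. With the remaining probability she *passes*. Given the impression, buyers choose independently.

A tier of buyer $i$ is *reached* if no other buyer chooses an earlier tier. Let
$$\rho_i(t,\ell)=\sum_{k:t_i(k)=t}\Pr[\ell\text{ is reached on }k].$$
This does not depend on $\sigma_i$. Buyer $i$ buys $\rho_i(t,\ell)\sigma_i(t,\ell)$ impressions of type $t$ at tier $\ell$. Summing over $\ell$ gives her bundle, and summing over $t$ gives her *volume* $y_\ell$ at tier $\ell$.

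**Definition 3** (Contract). *A contract specifies a buyer's payment as a function of her volumes, and may forbid some volumes.*

- *A tiered preferred deal requires $y_\ell\ge\mu_\ell$ at each of her tiers and charges $\sum_\ell p_\ell y_\ell$, where $p_\ell\ge0$.*
- *A minimum-spend deal charges $\max\{M,\sum_\ell p_\ell y_\ell\}$.*

A buyer who declines her contract receives and pays nothing. An *equilibrium* consists of signing decisions and strategies such that no buyer gains by changing her own, with those of the others held fixed. Signing decisions are deterministic except where stated. With one tier per buyer, tiered preferred deals are ordinary preferred deals.

## 3 Price Ladder Framework

Fix $\varepsilon\in(0,1/4)$ and let $b_0=\varepsilon W/m$. The *ladder prices* are $b_0,(1+\varepsilon)b_0,(1+\varepsilon)^2b_0,\dots$, up to the first one, $b_{\max}$, that is at least $W/\varepsilon$. There are $O(\varepsilon^{-1}\log(m/\varepsilon))$ of them.

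The *ladder* gives each buyer one tier at each ladder price. Tiers are ordered by decreasing price, with ties broken by buyer index. We write $b_\ell$ for the ladder price of tier $\ell$, and call $c_i=\sum_\ell b_\ell y_\ell$ the *cost* of buyer $i$.

A general convex constraint may force a buyer to purchase her types in exact proportions. The first lemma shows that the ladder lets her do so, whatever the others play.

**Lemma 1.** *Fix a strategy profile on the ladder with total cost $C\le W$. There are nonnegative functions $\varphi_i$ on $(0,1)$ with*
$$\sum_i\int_0^1\varphi_i(\theta)\,d\theta\le(1+\varepsilon)C+\varepsilon W$$
*such that, for every $\theta\in(0,1-\varepsilon]$, buyer $i$ can unilaterally buy exactly $\theta z_i^*$ at cost at most $\theta\varphi_i(\theta)$.*

*Proof.* Let $Y_k$ be the ladder price at which impression $k$ is sold, with $Y_k=0$ if it is unsold. Then $\sum_k\mathbb E[Y_k]=C$, and so $\Pr[Y_k=b_{\max}]\le\varepsilon$ for every $k$.

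Fix a buyer $i$ and a type $t$ with $z_i^*(t)>0$. Draw an impression $k$ of type $t$ with probability $x_i^*(k)/z_i^*(t)$. Let $Q_t(\theta)$ be the least $y$ such that $Y_k\le y$ with probability at least $\theta$, over this draw and the buyers' choices.

For $\theta\le1-\varepsilon$ we have $Q_t(\theta)<b_{\max}$. Let $\ell$ be her cheapest tier with $b_\ell>Q_t(\theta)$, so that $b_\ell\le(1+\varepsilon)Q_t(\theta)+b_0$. This tier is reached whenever $Y_k<b_\ell$. Therefore
$$\rho_i(t,\ell)\ge\sum_{k:t_i(k)=t}x_i^*(k)\Pr[Y_k<b_\ell]\ge\theta z_i^*(t).$$
By mixing between $\ell$ and passing, she buys exactly $\theta z_i^*(t)$. Doing so for every type costs at most $\theta\varphi_i(\theta)$, where
$$\varphi_i(\theta)=\sum_tz_i^*(t)\big((1+\varepsilon)Q_t(\theta)+b_0\big).$$
The integral of a quantile function is the mean. Hence
$$\sum_i\int_0^1\varphi_i=\sum_k\sum_ix_i^*(k)\big((1+\varepsilon)\mathbb E[Y_k]+b_0\big)\le(1+\varepsilon)C+\varepsilon W.\qquad\square$$

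A buyer's feasible strategies depend on what the others do, so existence of equilibria needs an argument.

**Lemma 2.** *Let each buyer $i$ maximize a continuous concave function $g_i(z,y)$ of her bundle and volumes, subject to $(z,y)\in\mathcal K_i$, where $\mathcal K_i$ is closed, convex and contains the origin. Her optimal value is continuous in $\sigma_{-i}$. Her set of optimal strategies is nonempty and convex, and has a closed graph. Consequently, there is a profile in which every strategy is optimal.*

*Proof.* The pair $(z,y)$ is linear in $\sigma_i$ and continuous in the profile, and always passing is feasible. This gives nonemptiness and convexity.

Let $\sigma_{-i}^\nu\to\sigma_{-i}$. Every limit of feasible strategies is feasible. Conversely, take a strategy $\sigma_i'$ that is feasible against $\sigma_{-i}$, and any $\theta\in(0,1)$. Against $\sigma_{-i}^\nu$, choose tier $\ell$ at type $t$ with probability
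$$\theta\,\sigma_i'(t,\ell)\,\rho_i(t,\ell)/\rho_i^\nu(t,\ell)$$
if $\rho_i(t,\ell)>0$, and with probability zero otherwise. For large $\nu$ this is a valid strategy. It buys exactly $\theta$ times what $\sigma_i'$ buys against $\sigma_{-i}$, so it is feasible. Letting $\theta\to1$ gives continuity of the optimal value, and hence the closed graph. Kakutani's fixed-point theorem gives the last claim. $\square$

Algorithm 1 applies Lemma 2 to an auxiliary game in which values are capped at budgets. It then turns the resulting volumes into commitments, and raises prices until they absorb each buyer's surplus.

> **Algorithm 1: Ladder Deals**
>
> **Input:** An instance and $\varepsilon$. **Output:** One tiered preferred deal per buyer.
>
> 1. Build the ladder.
> 2. Take a profile $\sigma$ in which each buyer $i$ maximizes $\min\{B_i,V_i(z_i)\}-c_i$ subject to $z_i\in\mathcal P_i$. Let $u_i$ be her optimal value.
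> 3. Set $\mu_\ell$ to the volume of tier $\ell$ under $\sigma$.
> 4. For each tier $\ell$ of buyer $i$, set $p_\ell=b_\ell+u_i/\sum_{\ell'}\mu_{\ell'}$, where the sum is over her tiers. If that sum is zero, set $p_\ell=b_\ell$.

## 4 Approximation Guarantee

### 4.1 Tiered Preferred Deals

**Theorem 1.** *For arbitrary correlation, budgets and convex constraints, the deals of Algorithm 1 have $O(\varepsilon^{-1}\log(m/\varepsilon))$ tiers per buyer. It is an equilibrium for all buyers to sign and play $\sigma$, and its revenue is at least $(1-1/e-3\varepsilon)\,\mathsf{CAW}$.*

*Proof.* Consider any strategy of buyer $i$ against $\sigma_{-i}$ that buys an acceptable bundle of value $V'$ at cost $c'$. We claim that
$$V'\le B_i\ \Rightarrow\ V'-c'\le u_i,\qquad\qquad V'>B_i\ \Rightarrow\ B_i-c'<u_i.\tag{1}$$
The first implication is the definition of $u_i$. For the second, scale the strategy by $B_i/V'<1$. The bundle remains acceptable, its value becomes $B_i$, and its cost falls strictly because $c'>0$.

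Let $V_i$ and $c_i$ be her value and cost under $\sigma$. Applying (1) to $\sigma_i$ itself shows that $V_i\le B_i$. Thus $V_i=u_i+c_i$. Since $u_i\ge0$, the total cost satisfies $C\le\sum_iV_i\le W$.

We next bound the welfare. The bundle $\theta z_i^*$ is acceptable and has value $\theta w_i^*\le B_i$. By Lemma 1,
$$u_i/\theta+\varphi_i(\theta)\ge w_i^*\qquad\text{for all }\theta\in(0,1-\varepsilon].$$
Integrating over $[(1-\varepsilon)/e,\,1-\varepsilon]$ gives
$$u_i+\int_0^1\varphi_i\ge(1-\varepsilon)(1-1/e)\,w_i^*.$$
Summing over buyers,
$$\sum_iV_i=\sum_iu_i+C\ge(1-\varepsilon)(1-1/e)W-\varepsilon C-\varepsilon W\ge(1-1/e-3\varepsilon)W.$$

It remains to check the deals. A buyer with no volume has $u_i=0$. So under $\sigma$, every buyer meets her commitments and pays $c_i+u_i=V_i\le B_i$. Revenue equals welfare, and she is willing to sign.

Any deviation that meets her commitments has a payment of at least $c'+u_i$. If $V'\le B_i$, then (1) shows that her utility is at most zero. If $V'>B_i$, then (1) shows that the payment exceeds her budget. No deviation is profitable. $\square$

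### 4.2 Efficient Implementation

Step 2 of Algorithm 1 computes a fixed point, and Theorem 1 concerns one particular equilibrium. A minimum spend removes both limitations at the price of a smaller constant.

In this subsection, buyers may toss independent coins to decide whether to sign. A signer's bundle and volumes are then averaged over the coins of the others. The construction needs only the numbers $w_i^*$, so it takes polynomial time when, for example, each $\mathcal P_i$ is given by linear inequalities.

**Theorem 2.** *Offer each buyer $i$ the minimum-spend deal on the ladder with $p_\ell=b_\ell$ and $M_i=w_i^*/2$. For arbitrary correlation, budgets and convex constraints, an equilibrium with randomized signing exists. Every equilibrium, with randomized or deterministic signing, has revenue at least $(1/4-\varepsilon)\,\mathsf{CAW}$.*

*Proof.* To the other buyers, signing with probability $\alpha$ and playing $\sigma_i$ looks like playing $\alpha\sigma_i$. Apply Lemma 2 to the objective $V_i-\max\{M_i,c_i\}$ with the constraints $z_i\in\mathcal P_i$ and $c_i\le B_i$. Let $\gamma_i$ be the optimal value. The best replies are the vectors $\alpha\sigma_i$ with $\sigma_i$ optimal, where $\alpha=1$ if $\gamma_i>0$, $\alpha=0$ if $\gamma_i<0$, and $\alpha\in[0,1]$ if $\gamma_i=0$. These sets are nonempty and convex, and have a closed graph. Kakutani's theorem gives an equilibrium.

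Now fix any equilibrium, with revenue $\mathsf{REV}$ and total cost $C\le\mathsf{REV}\le W$. Let $A$ be the set of buyers who sign with probability one. Their commitments give $\sum_{i\in A}w_i^*\le2\,\mathsf{REV}$.

A buyer $i\notin A$ cannot obtain positive utility by signing. Suppose that $\varphi_i(\theta)<w_i^*$ for some $\theta\in(1/2,1-\varepsilon]$. By Lemma 1, she could buy $\theta z_i^*$ and pay at most
$$\max\{w_i^*/2,\ \theta\varphi_i(\theta)\}<\theta w_i^*\le B_i,$$
a contradiction. Hence $\int_0^1\varphi_i\ge(1/2-\varepsilon)w_i^*$. Summing over $i\notin A$,
$$(1/2-\varepsilon)(W-2\,\mathsf{REV})\le(1+\varepsilon)\mathsf{REV}+\varepsilon W.$$
This rearranges to $(2-\varepsilon)\mathsf{REV}\ge(1/2-2\varepsilon)W$, which implies the bound. $\square$

## 5 Impossibility Results

In this section there are no budgets or constraints, and a buyer's type is her value. Thus $\mathsf{CAW}$ is the sum of the highest values, and revenue is at most the realized welfare. We fix a list, contracts and an equilibrium, and delete all tiers that their owners have declined.

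We first show that any contract acts through linear prices. These prices may be personalized, unordered and negative.

**Lemma 3** (Shadow Prices). *There are real numbers $\lambda_\ell$ such that each type $t$ of each buyer $i$ chooses only actions that maximize the score $\rho_i(t,\ell)(v_i(t)-\lambda_\ell)$, where passing scores zero. If the contract has prices $p_\ell$ and minimum purchases $\mu_\ell$, we may take $\lambda_\ell\le p_\ell$.*

*Proof.* The strategy $\sigma_i$ maximizes $V_i$ among strategies with the same volumes, since these all have the same payment. This is a linear program. Let $\lambda_\ell$ be optimal multipliers for its volume constraints. Then $\sigma_i$ maximizes $V_i-\sum_\ell\lambda_\ell y_\ell$ over all strategies, and this objective separates across types.

For the second claim, $\sigma_i$ maximizes $V_i-\sum_\ell p_\ell y_\ell$ subject to $y\ge\mu$. Subtract the nonnegative multipliers of these constraints from $p$. $\square$

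Call a set $S$ of buyers a *crowd at value $r$* if two conditions hold:

- On some impression, the *calibration impression*, every member has value $r$.
- On every impression where some member has value $r$, at most one member does not.

**Lemma 4** (Crowds). *All members of a crowd at value $r$, apart from at most two exceptional ones, have the following property. Each of their tiers with $\lambda_\ell<r$ is reached with probability zero on the calibration impression.*

*Proof.* For $i\in S$, let $\mathsf{last}_i$ be the latest position that her type $r$ chooses with positive probability. Set $\mathsf{last}_i=\infty$ if that type sometimes passes. Declare the two members with the smallest $\mathsf{last}_i$ exceptional, and consider any other member $i$.

If $\mathsf{last}_i=\infty$, her optimal score at type $r$ is zero. Otherwise, both exceptional members surely choose a tier before $\mathsf{last}_i$ when they have value $r$. Whenever $i$ has value $r$, at least one of them does too. So the tier at $\mathsf{last}_i$ is never reached, and her optimal score is again zero.

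A tier with $\lambda_\ell<r$ that was reached on the calibration impression would have a positive score. $\square$

Whether a buyer's tier is reached depends only on the values of the others. The conclusion of Lemma 4 therefore persists when her own value is raised. She cannot beat the rest of her crowd at a shadow price below $r$.

### 5.1 The Optimal Constant

A *reservation* is a final tier whose owner must take every impression that reaches it.

**Theorem 3.** *For every $\eta>0$, there is an instance without budgets or constraints in which every priority list, under any contracts and in every equilibrium, has welfare and revenue at most $(1-1/e+\eta)\,\mathsf{CAW}$.*

*This remains true if the publisher splits the inventory uniformly at random into finitely many segments that the buyers observe, gives each segment its own list, and may end each list with a reservation.*

A first-price auction with finitely many bids and a fixed tie-breaking order is itself a priority list. The theorem therefore covers deals followed by such an auction.

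*Proof.* **The instance.** Fix an integer $R\ge2$. For $0\le q\le R$, let $F_q=(1+1/R)^{q-R}$. Set $f_0=F_0$, and for $q\ge1$ set
$$f_q=F_q-F_{q-1},\qquad r_q=1-(1-1/R)\,f_0/F_q.$$
Then $f$ is a probability distribution with $f_0>1/3$, and $0<r_1<\dots<r_R<1$. Since $f_q/F_q=1/(R+1)$ for $q\ge1$,
$$f_0+\sum_{q\ge1}f_qr_q=1-f_0\,\frac{R-1}{R+1}.\tag{2}$$
The right side tends to $1-1/e$ as $R\to\infty$.

Let $N$ be large and take $n=N^2$ buyers. For each *scale* $j\in[N]$, each $q\in[R]$, and each set $S$ of $N$ buyers, choose a value
$$r_{j,q,S}\in[\,r_qN^j,\ (r_q+1/N)N^j\,].$$
Choose these values to be distinct from each other and from the powers of $N$.

For every scale $j$, buyer $h$, index $q\in\{0,\dots,R\}$ and set $S\ni h$ of size $N$, create a block of impressions of size proportional to $f_q/N^j$. On this block, $h$ is the *high buyer* and has value $N^j$. If $q\ge1$, the other members of $S$ have value $r_{j,q,S}$. All remaining values are zero.

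For each $(j,q,S)$ with $q\ge1$, add one impression on which all of $S$ has value $r_{j,q,S}$ and everyone else has value zero. This makes $S$ a crowd at that value. Make the blocks large enough that these calibration impressions carry at most a $1/N$ fraction of $\mathsf{CAW}$.

Every pair $(j,h)$ contributes equally to the total value of the high buyers. Given that $h$ has value $N^j$, the index $q$ has distribution $f$, and $S$ is uniform among the sets containing $h$. Let $\omega_{j,h}$ be the conditional probability that $q\ge1$ and $h$ gets the impression. Then
$$\frac{\text{welfare}}{\mathsf{CAW}}\le f_0+\sum_{q\ge1}f_qr_q+\frac2N+\operatorname*{avg}_{j,h}\,\omega_{j,h}.\tag{3}$$
We show that the last term is at most $14R/N$.

**Reaching a tier.** Fix $h$ and $j$. For a tier $\ell$ of $h$, let $Z(\ell)$ be the probability that it is reached when all other buyers have value zero. Let $X_q(\ell)$ be the probability that it is reached on a block with index $q\ge1$, averaged over $S$. We claim that
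$$X_q(\ell)\le Z(\ell)+1/N.\tag{4}$$
Draw the value-zero choices of all buyers other than $h$, independently of $S$. With probability $Z(\ell)$, none of them precedes $\ell$. Otherwise, $\ell$ can be reached only if the buyer with the earliest choice belongs to $S$. This has probability $(N-1)/(n-1)\le1/N$.

Given that $h$ has value $N^j$, tier $\ell$ is reached with probability $f_0Z(\ell)+G(\ell)$, where $G(\ell)=\sum_{q\ge1}f_qX_q(\ell)$. Let $\beta_{j,h}$ be the conditional probability that $q\ge1$ and $h$ is exceptional in the crowd $(j,q,S)$. Each crowd has at most two exceptional members, so the average of $\beta_{j,h}$ over $h$ is at most $2/N$.

Write $x=\lambda_\ell/N^j$. By Lemma 4 and (4),
$$G(\ell)\le\beta_{j,h}+\big(Z(\ell)+1/N\big)\sum_{q\ge1:\ r_q\le x}f_q.\tag{5}$$

**The high buyer rarely beats a crowd.** For $0\le j\le N$, let $\bar Z_j$ be the largest $Z(\ell)$ among tiers of $h$ with $\lambda_\ell\le N^j$, or zero if there is none. This sequence is nondecreasing and lies in $[0,1]$.

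Suppose that type $N^j$ chooses a tier $\ell$ that is reached with positive probability. Her score is nonnegative, so $x\le1$ and $Z(\ell)\le\bar Z_j$. If $x<r_1$, then (5) gives $G(\ell)\le\beta_{j,h}$.

Otherwise, let $q$ be the largest index with $r_q\le x$. Divide scores by $N^j$ and by the number of impressions of this type. By (5), her score is at most
$$(1-r_q)F_q\,Z(\ell)+1/N+\beta_{j,h}=(1-1/R)f_0Z(\ell)+1/N+\beta_{j,h}.$$
She could instead choose the tier that attains $\bar Z_{j-1}$, or pass if there is none. That scores at least
$$(1-1/N)f_0\bar Z_{j-1}\ge f_0\bar Z_{j-1}-1/N.$$
Comparing the two bounds and using $Z(\ell)\le\bar Z_j$,
$$f_0Z(\ell)/R\le f_0(\bar Z_j-\bar Z_{j-1})+2/N+\beta_{j,h}.$$
By (4) and $f_0>1/3$, in both cases
$$G(\ell)\le R\big(\bar Z_j-\bar Z_{j-1}+7/N+3\beta_{j,h}\big).$$

The same bound holds for $\omega_{j,h}$, which is the expectation of $G$ over her choice. The differences telescope over $j$, so the average of $\omega_{j,h}$ is at most $R(1+7+6)/N$. Taking $R$ and then $N$ large in (2) and (3) proves the first statement.

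**Segments and reservations.** Treat tiers in different segments as distinct. The proof of Lemma 3 then gives shadow prices in every segment, even if a contract pools volumes across segments. The owner of a reservation loses the option to pass, which does not affect the proof of Lemma 4. The argument above applies in each segment to every $h$ other than that owner. Omitting her adds at most $1/n$ to (3). $\square$

### 5.2 The Number of Tiers

**Theorem 4.** *For all $n\ge2$ and $L\ge1$, there is an instance without budgets or constraints, with $n$ buyers and $m\le(n+1)^{L+1}$ impressions, such that the following holds. Every list with at most $\kappa$ tiers per buyer, under any contracts and in every equilibrium, earns at most $(4/n+\kappa/L)\,\mathsf{CAW}$.*

Taking $n=\lceil8/c\rceil$ shows that any fixed fraction $c>0$ requires $\kappa\ge cL/2=\Omega(\log m)$. This matches the dependence on $m$ in Theorem 1.

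*Proof.* Let $K=n+1$. For each $j\in[L]$ and each buyer $h$, create a block of $K^{L-j}$ impressions on which $h$ has value $K^j$ and everyone else has value $K^j/n$. For each $j$, add one impression on which all values are $K^j/n$. Then $m=K^L-1+L$, and the buyers form a crowd at each value $K^j/n$.

Measure welfare in units of $K^L$, so that $\mathsf{CAW}\ge nL$. Purchases at the values $K^j/n$ contribute at most $2L$. Blocks whose high buyer is exceptional at that scale contribute at most $2L$ more.

By Lemmas 3 and 4, any other high buyer can buy only at a tier with $\lambda_\ell\in[K^j/n,\,K^j]$. These intervals are disjoint, so she does so at no more than $\kappa$ scales. Total welfare is at most $4L+n\kappa$. $\square$

### 5.3 Deals Sold Separately

Suppose now that each tier is a preferred deal of its own, and that a buyer may sign any subset of her deals. Her deals then compete with each other, because she can decline one and use another in its place.

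**Theorem 5.** *For every integer $D\ge3$, there is an instance without budgets or constraints, with $\log\log m=\Theta(D)$, in which every list of separately declinable preferred deals earns $O(1/D)\cdot\mathsf{CAW}$ in every equilibrium.*

*Proof.* **The instance.** Take $D$ buyers and let $L=2^D$. For $j\in[L]$ and $d\in[D]$, write $s=j+2^d$ and choose distinct values $v_{j,d}\in(D^s,2D^s)$. For each buyer $h$, create a block of $D^{2L-s}$ impressions on which $h$ has value $v_{j,d}$ and everyone else has value $D^j$. For each $j$, add one impression on which all values are $D^j$.

The buyers form a crowd at each value $D^j$, and $\log\log m=\Theta(D)$. Measure value in units of $D^{2L}$. Each block is worth between $1$ and $2$ to its high buyer, so $\mathsf{CAW}\ge LD^2$.

**Declining one deal.** Let $\ell$ be a signed deal of buyer $i$. She could decline it and send each type that chose it to some other signed deal $\ell'$, or to passing. Her other volumes would only increase, so this deviation is allowed. It is unprofitable, which gives
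$$p_\ell y_\ell\le\sum_t\sigma_i(t,\ell)\Big[\rho_i(t,\ell)\,v_i(t)-\rho_i(t,\ell')\big(v_i(t)-p_{\ell'}\big)\Big].\tag{6}$$
Here $\ell'$ may depend on $t$, and the second term is zero for passing. Summing (6) over all deals bounds the revenue.

We use passing for three groups of terms, and bound each group by the value purchased.

- Types of value $D^j$ contribute at most $2L$.
- Types $v_{j,d}$ of buyers who are exceptional at $j$ contribute at most $4LD$.
- Purchases by a type $v_{j,d}$ at a price above $D^{s+1}$ are worth at most $2/D$ times their payment. They contribute at most $(2/D)\,\mathsf{CAW}$.

These groups total $O(\mathsf{CAW}/D)$.

For the remaining terms, fix a buyer and an index $j$ at which she is not exceptional. The *reach* of one of her deals is the probability that it is reached when all others have value $D^j$. Let $A_j(x)$ and $A_j'(x)$ be the largest and second-largest reach among her deals priced at most $D^x$, with missing entries set to zero.

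For type $v_{j,d}$, let $\ell'$ have the largest reach among deals other than $\ell$ that are priced at most $D^{s-1}$. Use passing if there is none. Since $p_\ell\le D^{s+1}$ and $p_{\ell'}\le v_{j,d}/D$, the remaining terms of this type total at most
$$2\big[A_j(s+1)-A_j'(s-1)+1/D\big].$$
For fixed $j$, the intervals $(s-1,s+1]$ are disjoint. The differences $A_j(s+1)-A_j(s-1)$ therefore sum to at most one. Summing over $d$ gives at most $2(2+\Delta_j)$, where
$$\Delta_j=\sum_{d=1}^D\big(A_j-A_j'\big)(j+2^d-1).$$

**Bounding $\sum_j\Delta_j$.** Call one of her deals a *record* if it is cheaper than all her earlier deals. The base-$D$ logarithms of the record prices define disjoint intervals. Each runs from one record, inclusive, up to the preceding record, exclusive, and the first runs to infinity. These intervals do not depend on $j$.

For $u\in(0,1]$, her deals with reach at least $u$ form a prefix of her deals in list order. By Lemmas 3 and 4, all their prices are at least $D^j$. The difference $A_j(x)-A_j'(x)$ is the measure of those $u$ for which exactly one deal in this prefix is priced at most $D^x$. When that happens, $x$ lies in the interval that starts at the cheapest price of the prefix.

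It follows that $\Delta_j\le\nu_j$, where $\nu_j$ is the largest number of points $j+2^d-1$, $d\in[D]$, in a single interval whose left endpoint is at least $j$.

Suppose that $\nu_j\ge g+1$ for an integer $g\ge1$. Then some interval $J$, with left endpoint $\xi\ge j$, contains $j+2^d-1$ and $j+2^{d+g}-1$ for some $d$. Hence
$$|J\cap[0,2L]|\ge2^d(2^g-1)\ge(\xi-j+1)(2^g-1).$$
For a given $J$, at most $|J\cap[0,2L]|/(2^g-1)$ integers $j\le\xi$ satisfy this. The intervals are disjoint, so at most $2L/(2^g-1)$ indices have $\nu_j\ge g+1$. Therefore
$$\sum_j\Delta_j\le L+\sum_{g\ge1}\frac{2L}{2^g-1}\le5L.$$

The remaining terms contribute at most $14L$ per buyer. Their total is $14LD=O(\mathsf{CAW}/D)$. $\square$

## 6 Conclusions

We showed that, with publicly known lists and deterministic signing, the best fraction of the constraint-aware welfare that priority lists can guarantee under arbitrary correlation is exactly $1-1/e$. Tiered preferred deals approach it even with budgets and general convex constraints. Logarithmically many tiers are necessary and sufficient for a constant fraction, and separately declinable deals cannot achieve one.

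Three questions remain open. The first is whether contracts approaching $1-1/e$ can be computed in polynomial time, where we obtain only $1/4-\varepsilon$. The second is whether separately declinable deals attain the $1/\log\log m$ bound. The third is whether randomness hidden from the buyers, in the list or in signing decisions, can beat $1-1/e$.
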